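# Optimal rates for long run variance estimation and relevant change detection under a strong invariance principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for practically significant changes in a gradually varying mean are calibrated by an estimate of the long run variance $\sigma^2$. Bastian and Dette (2025) proposed multiscale tests of this kind for piecewise Lipschitz means and stationary errors. Their only dependence condition is that the partial sums stay almost surely within $O(k^{1/2-p})$ of a Brownian motion, for some $0<p<1/2$.

We determine what these assumptions allow when the error law is held fixed as $n$ grows. For known $p$, the optimal rate for estimating $\sigma^2$ is $n^{-2p/(6-5p)}$ if $p\le 2/5$ and $n^{-p/2}$ if $p\ge 2/5$. Hence no estimator attains the rate $n^{-1/3}$ stated in that paper. The lower bound rests on a strong approximation of stationary Gaussian sequences with slowly decaying, summable covariances. Its exponent is optimal and is better than any approximation in mean square can give. For $p<1/3$ we construct errors under which the multiscale tests, studentized by the usual block estimator, reject a true null hypothesis with probability tending to one along a subsequence. We give a valid modification and show that for $p<1/6$ the detection boundary for Lipschitz means is $n^{-1/4-p/2}$.

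## 1 Introduction

In many applications a change in the mean of a time series matters only if it exceeds a given size. Consider the model

$$X_i=\mu(i/n)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with stationary centered errors. Fix $t_0\in(0,1)$ and $\Delta>0$, and let $\mu_0=t_0^{-1}\int_0^{t_0}\mu(t)\,dt$. The hypotheses of a relevant change are

$$H_0:\ d_\infty\le\Delta\quad\text{vs}\quad H_1:\ d_\infty>\Delta,\qquad d_\infty=\sup_{t\in[t_0,1]}|\mu(t)-\mu_0|. \tag{1.2}$$

Bücher, Dette and Heinrichs (2021) tested (1.2) by local linear smoothing. Related recent work includes Heinrichs (2026) and Bastian (2026). Bastian and Dette (2025) replaced smoothing by a multiscale statistic in the spirit of Dümbgen and Spokoiny (2001). For other multiscale methods under dependence see Dette, Eckle and Vetter (2020), Khismatullina and Vogt (2020) and Köhne and Mies (2025).

An attractive feature of Bastian and Dette (2025) is that it imposes no mixing or physical dependence condition. A strong invariance principle with error $O(k^{1/2-p})$ does all the work. It dictates the shortest window that is scanned, and it is used in their Section 5.4 to derive the rate $n^{-1/3}$ for the long run variance estimator of Wu and Zhao (2007). The accuracy of this estimator matters for the test, because it multiplies a diverging scale penalty.

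Known results do not say how much information such an assumption contains. Difference based estimators of $\sigma^2$ are well understood under physical dependence conditions (Wu and Zhao, 2007; Chan, 2022). Lower bounds for a spectral density of given smoothness are classical (Farrell, 1979). Damerdji (1994) and Flegal and Jones (2010) analyzed batch means through strong invariance principles, which gives upper bounds for a constant mean. Müller (2007) showed that consistent estimation is impossible over all processes satisfying only a functional central limit theorem. We know of no lower bound in terms of the exponent $p$, even for a constant mean.

**Our contribution** is the exact answer under the assumptions of Bastian and Dette (2025). In Section 2 we show that the optimal rate for $\sigma^2$ is

$$\rho_n=\begin{cases}n^{-2p/(6-5p)},&0<p\le 2/5,\\ n^{-p/2},&2/5\le p<1/2,\end{cases} \tag{1.3}$$

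with no logarithmic factor. This is slower than $n^{-1/4}$ for every $p$. The lower bound holds for a single mean and a single Gaussian error process, along a subsequence of sample sizes.

The main difficulty is to find out which processes satisfy the assumption. For Gaussian sequences with positive long run variance and covariances of exact order $h^{-1-\lambda}$, $0<\lambda<1/2$, no approximation in mean square goes beyond $p=\lambda$. We prove that the almost sure threshold is $p=2\lambda/(1+2\lambda)$. Earlier strong approximations under dependence include Philipp and Stout (1975), Wu (2007) and Berkes, Liu and Wu (2014). The preprint arXiv:2612.25775 gives sharp dependence conditions for general stationary processes. It also points out that slow convergence of the normalized variances can rule out a given rate for Gaussian sequences. The negative half of our Theorem 2.4 is a statement of that kind. We are not aware of an earlier version of the positive half.

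Section 3 returns to (1.2). For $p<1/3$ the usual block estimator can converge arbitrarily slowly, and the studentized multiscale tests can then lose their level completely. A modified test is valid for every $p$. For $p<1/6$ it attains the detection boundary $n^{-1/4-p/2}$, which no test can improve. All results are asymptotic, and the proofs are in Section 4.

## 2 Estimating the long run variance

Write $S_k=\sum_{i=1}^k\epsilon_i$, $r(h)=\operatorname{Cov}(\epsilon_0,\epsilon_h)$ and $f(\omega)=\sum_h r(h)e^{ih\omega}$. The notation $x_n\ll y_n$ means $x_n=o(y_n)$. For $0<p<1/2$ put

$$\gamma=\frac12-p,\quad s=\frac{p}{2-2p},\qquad\text{so that}\quad p=\frac{2s}{1+2s},\quad \gamma(1+2s)=\frac12-s. \tag{2.1}$$

**Assumption 2.1.** The sequence $(\epsilon_i)_{i\in\mathbb Z}$ is strictly stationary and centered, with $\sum_h|r(h)|<\infty$ and $\sigma^2=\sum_hr(h)>0$.

- **(A1)** On a possibly enlarged probability space there is a standard Brownian motion $B$ such that $C:=\sup_{k\ge1}k^{-\gamma}|S_k-\sigma B(k)|$ is almost surely finite.
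- **(A2)** The function $\mu$ has at most $J$ jumps and is $L$-Lipschitz between them, for some finite $J$ and $L$.

We denote the class of these error processes by $\mathcal E_p$. As usual in strong approximation, $C$ is random. A deterministic bound at $k=1$ would exclude every Gaussian sequence with $r(0)\ne\sigma^2$, including the dependent examples of Bastian and Dette (2025).

Our main result is the following lower bound.

**Theorem 2.2.** *Let $0<p<1/2$ and $\tau_n\ll\rho_n$, and let $\hat v_n=\hat v_n(X_1,\dots,X_n)$ be any sequence of estimators. There are a Gaussian process in $\mathcal E_p$ with $1\le f\le2$ and a $1$-Lipschitz function $\mu$, neither depending on $n$, such that*

$$\limsup_{n\to\infty}\mathbb P\big(|\hat v_n-\sigma^2|>\tau_n\big)=1. \tag{2.2}$$

*If $\tau_n\ll n^{-p/2}$, one can take $\mu=0$.*

To attain the bound we take a median of estimates from subsamples, a device also used by Dehling, Fried and Wendler (2020). For integers $m,K$ with $N=2Km\le n$, define

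$$Y_l=\frac1{\sqrt{2m}}\sum_{i=(2l-2)m+1}^{(2l-1)m}(X_i-X_{i+m}),\qquad V_g=\frac1K\sum_{l=(g-1)K+1}^{gK}\min\{Y_l^2,\sqrt K\}.$$

Let $\tilde\sigma_n^2$ be the lower median of $V_1,\dots,V_{\lfloor n/N\rfloor}$.

**Theorem 2.3.** *Let Assumption 2.1 hold, and suppose that*

$$e_n:=K^{-1/2}+N^\gamma m^{-1/2}+L^2m^3n^{-2}\to0 .$$

*Then $\tilde\sigma_n^2=\sigma^2+O_{\mathbb P}(e_n)$, uniformly over $\mu$ with given $J$ and $L$. In particular, the error is*

1. *$O_{\mathbb P}(\rho_n)$ for $m=\lfloor\frac12\min\{n^{1/(1+2s)},n^{2/(3+s)}\}\rfloor$ and $K=\lfloor m^{2s}\rfloor$;*
2. *$O_{\mathbb P}(n^{-p/2})$ for constant $\mu$, $m=\lfloor\frac12n^{1/(1+2s)}\rfloor$ and $K=\lfloor m^{2s}\rfloor$;*
3. *$O_{\mathbb P}(1/\log n)$ for $m=\lceil n^{1/3}\rceil$ and $K=\lceil\log^2n\rceil$, a choice that does not involve $p$.*

Thus an unknown Lipschitz trend costs a power of $n$ exactly when $p<2/5$. For $p=1/4$ the rate is $n^{-1/8}$ without a trend and $n^{-2/19}$ with one.

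The upper bound treats the approximation error as adversarial, so one might expect it to be wasteful. The next theorem explains why it is sharp.

**Theorem 2.4.** *Let $(\epsilon_i)$ be a centered stationary Gaussian sequence with $\sum_h|r(h)|<\infty$ and $\sigma^2>0$. Let $p,s\in(0,1/2)$ be related by (2.1).*

*(a) If $\sum_h|h|^s|r(h)|<\infty$, then (A1) holds.*

*(b) If (A1) holds, then $\operatorname{Var}(S_m)/m=\sigma^2+O(m^{-s})$.*

*In particular, if $r(h)\asymp h^{-1-\lambda}$ as $h\to\infty$ with $0<\lambda<1/2$, then (A1) holds for $p<2\lambda/(1+2\lambda)$ and fails for $p>2\lambda/(1+2\lambda)$.*

**Remark 2.5.**

(1) In the last example every coupling satisfies

$$\|S_k-\sigma B(k)\|_2\ge\big|\,\|S_k\|_2-\sigma\sqrt k\,\big|\asymp k^{1/2-\lambda}.$$

For $\lambda=1/4$ the error in $L^2$ is therefore at least of order $k^{1/4}$. The almost sure error can be made $O(k^{1/6+\eta})$ for any $\eta>0$.

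(2) Moment conditions on $C$ would not restore the rate $n^{-1/3}$. Lemma 4.1 below with $s=1/2$ rules out every rate faster than $n^{-1/4}$. By the factorization in Section 4.3, the processes used there are Gaussian moving averages with $\sum_jj^{1/2}|a_j|<\infty$. For these, (4.3) shows that $S_k-\sigma B(k)$ can be taken to be an increment of a stationary Gaussian sequence. Then $C$ has moments of all orders, for every $p<1/2$.

## 3 Detecting relevant changes

Let $I_0=\{i:1\le i<nt_0\}$, and let $\mathcal I_n$ consist of the windows $\{j+1,\dots,k\}$ with $nt_0\le j<k\le n$. Write $\bar X_I$ for the average over $I$, and put $\Gamma_n(c)=\sqrt{2\log(en/c)}$. Up to the rounding of $nt_0$, both tests of Bastian and Dette (2025) reject if

$$\sqrt{|I|}\big(|\bar X_I-\bar X_{I_0}|-\Delta\big)>\hat\sigma_n\big(\Gamma_n(|I|)+q_n\big)\quad\text{for some }I\in\mathcal I_n\text{ with }|I|\ge c_n. \tag{3.1}$$

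The critical values $q_n$ are bounded above in probability. We consider minimal window lengths $c_n\in\mathbb N$ with

$$n^{1-2p}\ll c_n\ll n. \tag{3.2}$$

With block sums $T_l=\sum_{i=(l-1)m+1}^{lm}X_i$ and $m=m_n\asymp n^{1/3}$, the variance estimator is

$$\hat\sigma_n^2=\frac1{\lfloor n/m\rfloor-1}\sum_{l=1}^{\lfloor n/m\rfloor-1}\frac{(T_l-T_{l+1})^2}{2m}. \tag{3.3}$$

In both formulas we follow the proofs of that paper, which use block sums and reduce to $\sigma=1$ by rescaling. Its printed statistic has no factor $\hat\sigma_n$ in front of $\Gamma_n$. By (4.6) below, that version fails already for independent normal errors with $\sigma>1$.

**Theorem 3.1.** *Let $0<p<1/2$, and use any block length with $m_n\ll n^{2/3}$ and $m_n\log n\ll n^{1-2p}$ in (3.3).*

*(a) For every sequence $\eta_n\to0$ there is a process in $\mathcal E_p$ with $\sigma^2=1$ and nonnegative covariances such that, for every Lipschitz $\mu$,*

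$$\limsup_{n\to\infty}\mathbb P(\hat\sigma_n^2\le1-\eta_n)=1.$$

*(b) For every $c_n$ satisfying (3.2) there are a process in $\mathcal E_p$ and a Lipschitz $\mu$ with $d_\infty=\Delta$ for which the rejection probability of (3.1) has upper limit $1$.*

The theorem covers $m_n\asymp n^{1/3}$ whenever $p<1/3$. For $p<1/6$ it covers every $m_n\ll n^{2/3}$, and longer blocks make (3.3) inconsistent under a linear trend. It does not affect the use of (3.3) under the stronger conditions of Wu and Zhao (2007).

We now modify the test in two ways. We use $\tilde\sigma_n$ from Theorem 2.3(3), and we penalize short windows instead of discarding them. The random variable

$$M=\sup_{t_0\le x<y\le1}\Big\{\Big|\frac{B(y)-B(x)}{\sqrt{y-x}}-\sqrt{y-x}\,\frac{B(t_0)}{t_0}\Big|-\sqrt{2\log\frac e{y-x}}\Big\}$$

is almost surely finite by Theorem 2.1 of Dümbgen and Spokoiny (2001). Choose $q$ with $\mathbb P(M\ge q)\le\alpha$, and reject if

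$$\sqrt{|I|}\big(|\bar X_I-\bar X_{I_0}|-\Delta\big)>\tilde\sigma_n\big(\Gamma_n(|I|)+q\big)+\sqrt{c_n/|I|}\quad\text{for some }I\in\mathcal I_n. \tag{3.4}$$

For $L>0$, let $\mathcal M_L(\delta)$ be the set of functions that are $L$-Lipschitz on $[0,t_0)$ and on $[t_0,1]$ and have $d_\infty\ge\Delta+\delta$. The function $\mu^\circ=\Delta\mathbf 1_{[t_0,1]}$ satisfies $H_0$.

**Theorem 3.2.** *Let $0<p<1/2$ and $0<\delta_n\to0$.*

*(a) Under Assumption 2.1 and (3.2), the test (3.4) has asymptotic level at most $\alpha$. It is consistent uniformly over $\mathcal M_L(\delta_n)$ if*

$$\delta_n\gg(\log n/n)^{1/3}+(c_n/n^2)^{1/4}.$$

*For members of this class with $|\mu-\mu_0|\ge\Delta+\delta_n$ on a fixed subinterval of $[t_0,1]$, the condition $\delta_n\gg n^{-1/2}$ suffices.*

*(b) If $\delta_n\ll n^{-1/4-p/2}$, there is a process in $\mathcal E_p$ under which every sequence of tests $\varphi_n$ satisfies*

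$$\liminf_{n\to\infty}\Big\{\inf_{\mu\in\mathcal M_L(\delta_n)}\mathbb E_\mu\varphi_n-\mathbb E_{\mu^\circ}\varphi_n\Big\}\le0.$$

**Remark 3.3.**

(1) If $p<1/6$ and $\delta_n\gg n^{-1/4-p/2}$, one can choose $c_n$ so that part (a) applies. So $n^{-1/4-p/2}$ is the exact detection boundary in this range. For $p\ge1/6$, a suitable $c_n$ gives the classical Gaussian rate $(\log n/n)^{1/3}$.

(2) Discarding short windows costs a power of $n$ when $p<1/6$. Take $\mu(t)=(\Delta+\delta_n-L(1-t))_+\mathbf 1\{t\ge t_0\}$ with $\delta_n=n^{-2p}$. For large $n$, all averages of $\mu$ examined by (3.1) lie in $[0,\Delta]$, as they would under $H_0$. Yet $\delta_n$ is polynomially above the boundary. A related loss for independent normal errors appears in Proposition 1.2 of Köhne and Mies (2025).

## 4 Proofs

Throughout, $(\xi_i)_{i\in\mathbb Z}$ are independent standard normal variables. A sequence $(u_k)$ is called predictable if $u_k$ is a measurable function of $(\xi_i)_{i<k}$. The symbol $\lesssim$ hides constants that do not depend on $n$ or on the running indices. Condition (A1) is a property of the law of $(\epsilon_i)$, because two couplings with a common marginal can be glued on an enlarged space.

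### 4.1 Proof of Theorem 2.2

We need one auxiliary result.

**Lemma 4.1.** *Let $0<s\le1/2$, and let either (i) $b_n=n^{1/(1+2s)}$ or (ii) $b_n=n^{2/(3+s)}$. Suppose that $\tau_n\ll b_n^{-s}$. For every sequence of estimators, (2.2) holds for some $1$-Lipschitz $\mu$ and some centered stationary Gaussian sequence with $1\le f\le2$ and $\sum_h|h|^s|r(h)|<\infty$. In case (i) one can take $\mu=0$.*

**Proof of Theorem 2.2.** Take $s$ from (2.1). Then $b_n^{-s}$ equals $n^{-p/2}$ in case (i) and $n^{-2p/(6-5p)}$ in case (ii), and $\rho_n$ is the larger of the two. By Theorem 2.4(a), the process supplied by Lemma 4.1 belongs to $\mathcal E_p$. ∎

**Proof of Lemma 4.1.** We hide variance in a bounded random mean, following an idea of Wang, Brown, Cai and Levine (2008). A random infinite sum then produces one fixed counterexample, as in Antos, Györfi and Kohler (2000).

*Step 1: one component.* Let $\phi$ be a real even Schwartz function whose Fourier transform $\hat\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$ is supported in $[-1,1]$ and satisfies $0\le\hat\phi\le\hat\phi(0)=1$. For $b\ge1$, $\beta>0$ and independent standard normal $z_u$, put

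$$Z(t)=\sqrt{\beta/b}\,\sum_{u\in\mathbb Z}z_u\,\phi(t/b-u). \tag{4.1}$$

The Fourier transform of $u\mapsto\phi(x-u)\phi(y-u)$ vanishes outside $[-2,2]$. Poisson summation therefore gives $\sum_u\phi(x-u)\phi(y-u)=(\phi*\phi)(x-y)$. Hence $(Z(i))_{i\in\mathbb Z}$ is stationary, with covariance $r_Z(h)=(\beta/b)(\phi*\phi)(h/b)$. A second Poisson summation gives $f_Z(\omega)=\beta\hat\phi(b\omega)^2$ on $[-\pi,\pi]$. Its long run variance is $\beta$, and

$$\sum_h(1+|h|)^s|r_Z(h)|\lesssim\beta b^s,\qquad\sum_hr_Z(h)^2\lesssim\beta^2/b. \tag{4.2}$$

*Step 2: the errors.* Let $c\in(0,1]$ be a small constant. Choose increasing $n_j\ge2^j$, $j\ge1$, such that

$$\tau_{n_j}\le2^{-j}\beta_j,\qquad\text{where }\beta_j=c\,4^{-j}b_{n_j}^{-s}.$$

Let $Z_j$ be independent processes (4.1) with parameters $(b_{n_j},\beta_j)$, independent of $\xi$. For $\theta\in[0,1]^{\mathbb N}$ define

$$\epsilon_i=\xi_i+\sum_j\sqrt{\theta_j}\,Z_j(i).$$

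By (4.2), this process has the required properties for every $\theta$. Its long run variance is $\sigma^2=1+\sum_j\theta_j\beta_j$. We draw the $\theta_j$ independently and uniformly from $[0,1]$.

*Step 3: case (i).* Put $\mu=0$ and $U_j=(\xi_i+\sqrt{\theta_j}Z_j(i))_{i\le n_j}$. Given $\theta_j$, this vector has law $N(0,I+\theta_j\Sigma_j)$, where $\Sigma_j$ is the covariance matrix of $(Z_j(i))_{i\le n_j}$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, its Kullback–Leibler divergence from $N(0,I)$ is at most

$$\tfrac14\operatorname{tr}\Sigma_j^2\lesssim n_j\beta_j^2/b_{n_j}=c^2\,16^{-j}.$$

By Pinsker's inequality, the conditional law of $U_j$ is within total variation distance $O(2^{-j})$ of a law $Q_j$ that does not depend on $\theta_j$.

*Step 4: case (ii).* Fix an integer $\kappa>2$ such that $b_n^{-s(\kappa-2)/2}\le n^{-2}$. Gauss–Hermite quadrature provides a finitely supported law whose first $\kappa-1$ moments are those of $N(0,1)$. Define $\tilde Z_j$ like $Z_j$, but with new independent coefficients from this law, and put

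$$\mu(t)=\sum_j\sqrt{1-\theta_j}\,\tilde Z_j(n_jt).$$

The $j$th term is bounded by a constant times $\sqrt c\,2^{-j}$. Its derivative is bounded by a constant times $n_j\beta_j^{1/2}b_{n_j}^{-3/2}=\sqrt c\,2^{-j}$. For small $c$, every realization of $\mu$ is therefore $1$-Lipschitz. Let

$$U_j=\big(\xi_i+\sqrt{\theta_j}Z_j(i)+\sqrt{1-\theta_j}\tilde Z_j(i)\big)_{i\le n_j}.$$

The $u$th coefficient of $\tilde Z_j$ multiplies a vector $v_u\in\mathbb R^{n_j}$. These vectors satisfy $|v_u|^2\lesssim\beta_j$ and $\sum_u|v_u|^2\lesssim n_j$.

For a Borel set $A$ and any vector $y$, the $\kappa$th derivative of $t\mapsto\mathbb P(\xi+y+tv_u\in A)$ is $O(|v_u|^\kappa)$, uniformly in $A$, $y$ and $t$. This follows by differentiating the normal density. By Taylor's formula and the matching of moments, replacing the $u$th coefficient by a standard normal variable changes $\mathbb P(U_j\in A\mid\theta_j)$ by $O(|v_u|^\kappa)$.

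We replace the coefficients one at a time. Passing to the limit is legitimate because the series converge in $L^2$ and $y\mapsto\mathbb P(\xi+y\in A)$ is bounded and continuous. The total change is of order at most

$$\sum_u|v_u|^\kappa\lesssim n_j\beta_j^{(\kappa-2)/2}\le n_j^{-1}\le2^{-j}.$$

After the replacement, $U_j$ has the law $Q_j$ of $(\xi_i+Z_j(i))_{i\le n_j}$, which does not depend on $\theta_j$.

*Step 5: conclusion.* In both cases the sample of size $n_j$ equals $U_j+W_j$, where $W_j$ collects the components with index different from $j$. The pair $(\theta_j,U_j)$ is independent of $(W_j,(\theta_i)_{i\ne j})$. If $U_j$ is replaced by an independent draw from $Q_j$, then $\theta_j$ becomes independent of $\hat v_{n_j}-1-\sum_{i\ne j}\theta_i\beta_i$. Consequently

$$\mathbb P\big(|\hat v_{n_j}-\sigma^2|\le\tau_{n_j}\big)\le2\tau_{n_j}/\beta_j+O(2^{-j})=O(2^{-j}).$$

By Fubini's theorem, the conditional probabilities given $(\theta,\mu)$ are summable over $j$ for almost every $(\theta,\mu)$. Any such pair satisfies (2.2). ∎

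### 4.2 Proof of Theorem 2.3

Fix a group $g$. By stationarity, the law of $V_g$ is unchanged if the errors in this group are replaced by $\epsilon_1,\dots,\epsilon_N$. We now compare with Brownian motion, as in Damerdji (1994). By (A1),

$$Y_l=\sigma\zeta_l+d_l+R_l,\qquad|R_l|\le3CN^\gamma m^{-1/2},$$

with independent standard normal $\zeta_l$ and deterministic $d_l$.

Apart from at most $J$ indices affected by a jump, $|d_l|\le Lm^{3/2}/n$. Setting $d_l=0$ at these indices changes $V_g$ by at most $JK^{-1/2}$. After this change, $\max_l|Y_l|=O_{\mathbb P}(\sqrt{\log K})$, so the truncation is inactive with probability tending to one.

The variable $U=K^{-1}\sum_l(\sigma\zeta_l+d_l)^2$ has mean $\sigma^2+O(L^2m^3n^{-2})$ and variance $O(1/K)$. When the truncation is inactive, the triangle inequality gives $|V_g^{1/2}-U^{1/2}|\le\max_l|R_l|$. All these bounds are uniform in $g$ and $\mu$. For each $\eta>0$ there is thus an $x$ such that, for large $n$,

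$$\max_g\mathbb P(|V_g-\sigma^2|>xe_n)\le\eta.$$

If the median differs from $\sigma^2$ by more than $xe_n$, so do at least half of the $V_g$. By Markov's inequality this has probability at most $2\eta$.

In (1) and (2) we have $N\le n$ and $N\asymp m^{1+2s}$. By (2.1), the first two terms of $e_n$ are of order $m^{-s}$. The third is $O(m^{-s})$ in (1) and zero in (2). In (3), the first term is of order $1/\log n$ and the others decay polynomially. ∎

### 4.3 Proof of Theorem 2.4

The idea is to absorb most of the error of the martingale approximation into a predictable drift of finite energy. Such a drift cannot be seen in the tail $\sigma$-field. Drifts are used in this way in asymptotic coupling (Hairer, Mattingly and Scheutzow, 2011). The energy needed to track a Brownian path was studied by Lifshits and Setterqvist (2015). We state two lemmas and prove them after the theorem.

**Lemma 4.2.** *Let $\epsilon_i=\sum_{j\ge0}a_j\xi_{i-j}$ with $\sum_j(1+j)^s|a_j|<\infty$, and let $\sigma=\sum_ja_j$. There is a predictable sequence $(u_k)_{k\ge1}$ with $\mathbb E\sum_ku_k^2<\infty$ such that, almost surely,*

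$$S_k=\sum_{i=1}^k(\sigma\xi_i+u_i)+O(k^\gamma).$$

**Lemma 4.3.** *Let $(u_k)_{k\ge1}$ be predictable with $\sum_ku_k^2<\infty$ almost surely. On an enlarged space there are independent standard normal variables $\zeta_k$ such that, almost surely, $\zeta_k=\xi_k+u_k$ for all large $k$.*

**Proof of Theorem 2.4.** (a) Add $\xi'_i-\xi'_{i-1}$ to $\epsilon_i$, where $\xi'$ is an independent Gaussian white noise. This preserves $\sigma^2$ and the summability condition, and it changes $S_k$ by $O(\sqrt{\log k})$ almost surely. It also adds $|1-e^{i\omega}|^2$ to $f$. We may therefore assume that $f>0$ everywhere.

The Fourier series whose coefficients satisfy $\sum_h(1+|h|)^s|c_h|<\infty$ form a Banach algebra. By the Wiener–Lévy theorem, the logarithm of a strictly positive element again belongs to this algebra (Gelfand, Raikov and Shilov, 1964; see also Baxter, 1962). Write $\log f=\sum_hc_he^{ih\omega}$, where $c_h=c_{-h}$ is real. Then

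$$\exp\Big(\frac{c_0}2+\sum_{h\ge1}c_he^{ih\omega}\Big)=\sum_{j\ge0}a_je^{ij\omega}$$

lies in the algebra, has squared modulus $f$, and equals $\sigma$ at $\omega=0$. So $(\epsilon_i)$ has the law of a process as in Lemma 4.2.

Apply Lemma 4.3 to $u_k/\sigma$. This gives $S_k=\sigma\sum_{i\le k}\zeta_i+O(k^\gamma)$ almost surely. Interpolating the partial sums of $(\zeta_i)$ by independent Brownian bridges yields (A1).

(b) Let $K=\lceil m^{2s}\rceil$ and $V=(Km)^{-1}\sum_{l=1}^K(S_{lm}-S_{(l-1)m})^2$. As in Section 4.2, (A1) gives

$$V=\sigma^2+O_{\mathbb P}\big(K^{-1/2}+(Km)^\gamma m^{-1/2}\big)=\sigma^2+O_{\mathbb P}(m^{-s}).$$

The normalized block sums form a Gaussian vector whose covariance matrix has norm at most $\sup f$. Hence $\operatorname{Var}V\le2(\sup f)^2/K$, and

$$V=\operatorname{Var}(S_m)/m+O_{\mathbb P}(m^{-s}).$$

The two centerings are deterministic, so their difference is $O(m^{-s})$.

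For the final assertion, note that $p<2\lambda/(1+2\lambda)$ is equivalent to $s<\lambda$, in which case (a) applies. If $s>\lambda$, then (b) rules out (A1), because

$$\sigma^2-\operatorname{Var}(S_m)/m=\sum_h\min\{1,|h|/m\}\,r(h)\asymp m^{-\lambda}.\qquad∎$$

**Proof of Lemma 4.2.**

*Step 1: the remainder.* Define $(R_k)_{k\in\mathbb Z}$ by $R_0=0$ and $R_k-R_{k-1}=\epsilon_k-\sigma\xi_k$. With $W_k^j=\xi_{k-j+1}+\dots+\xi_k$ we have

$$R_k=\sum_{j\ge1}a_j(W_0^j-W_k^j),\qquad\|W_0^j-W_k^j\|_2^2=2\min\{j,k\}\quad(k\ge0). \tag{4.3}$$

For $l\ge0$ put $v_l=\|R_{2^l}\|_2$ and $w_l=2^{-l(1/2-s)}v_l$. Since $0<s<1/2$,

$$\sum_lw_l\le\sqrt2\sum_j|a_j|\sum_l2^{-l(1/2-s)}\min\{j,2^l\}^{1/2}\lesssim\sum_jj^s|a_j|<\infty. \tag{4.4}$$

*Step 2: decomposition into scales.* Let

$$A_k^l=2^{-l}\sum_{i=1}^{2^l}R_{k-i},\qquad D_k^l=A_k^l-A_k^{l+1}=\tfrac12\big(A_k^l-A_{k-2^l}^l\big).$$

Each $D^l$ is a predictable, centered, stationary Gaussian sequence. Using $A_k^l-A_{k-1}^l=2^{-l}(R_{k-1}-R_{k-1-2^l})$, we obtain

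$$\|D_k^l\|_2\le v_l,\qquad\|D_k^l-D_{k-1}^l\|_2\le2^{-l}v_l,\qquad\|A_k^l-A_0^l\|_2\le k2^{-l}v_l.$$

By (4.4), the numbers $2^{-l}v_l$ are summable. Telescoping gives, almost surely,

$$R_{k-1}-R_{-1}=\sum_{l\ge0}(D_k^l-D_0^l),\qquad k\ge1. \tag{4.5}$$

*Step 3: thresholding.* Scales with $v_l=0$ contribute nothing and are omitted. For the others define

$$H_k^l=\operatorname{sgn}(D_k^l)\big(|D_k^l|-w_lk^\gamma\big)_+\quad(k\ge0),\qquad u_k^l=H_k^l-H_{k-1}^l\quad(k\ge1).$$

Then $u^l$ is predictable, $H_0^l=D_0^l$, and $|H_k^l-D_k^l|\le w_lk^\gamma$.

Put $G_k^l=\max\{|D_k^l|,|D_{k-1}^l|\}$. We have $u_k^l=0$ unless $G_k^l>w_l(k-1)^\gamma$. Soft thresholding is $1$-Lipschitz both in its argument and in the threshold, so

$$|u_k^l|\le|D_k^l-D_{k-1}^l|\,\mathbf 1\{G_k^l>w_l(k-1)^\gamma\}+w_l\big(k^\gamma-(k-1)^\gamma\big).$$

The squares of the last term sum to $O(w_l^2)$, since $\gamma<1/2$. For the first term we use stationarity, count the admissible $k$, and apply the Cauchy–Schwarz inequality with Gaussian moment bounds:

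$$\begin{aligned}\sum_{k\ge1}\mathbb E\big[(D_k^l-D_{k-1}^l)^2\,\mathbf 1\{G_k^l>w_l(k-1)^\gamma\}\big]&\le\mathbb E\big[(D_1^l-D_0^l)^2\big(1+(G_1^l/w_l)^{1/\gamma}\big)\big]\\&\lesssim2^{-2l}v_l^2\big(1+(v_l/w_l)^{1/\gamma}\big).\end{aligned}$$

Here $2^{-2l}v_l^2=2^{-l(1+2s)}w_l^2$, while (2.1) gives $(v_l/w_l)^{1/\gamma}=2^{l(1+2s)}$. Therefore $\mathbb E\sum_k(u_k^l)^2\lesssim w_l^2$.

*Step 4: summation.* By (4.4) and Minkowski's inequality, $u_k=\sum_lu_k^l$ is well defined and predictable, and $\mathbb E\sum_ku_k^2<\infty$. By (4.5),

$$\Big|R_{k-1}-R_{-1}-\sum_{i=1}^ku_i\Big|=\Big|\sum_l(D_k^l-H_k^l)\Big|\le k^\gamma\sum_lw_l.$$

The stationary Gaussian sequence $R_k-R_{k-1}$ is $O(\sqrt{\log k})$ almost surely. Since $S_k=\sigma\sum_{i=1}^k\xi_i+R_k$, the lemma follows. ∎

**Proof of Lemma 4.3.** For $T>0$, let $\tilde u_k=u_k\mathbf 1\{\sum_{i\le k}u_i^2\le T\}$. This sequence is predictable and $\sum_k\tilde u_k^2\le T$. The martingale

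$$\exp\Big(-\sum_{i\le k}\tilde u_i\xi_i-\frac12\sum_{i\le k}\tilde u_i^2\Big)$$

is bounded in $L^2$ and has a strictly positive limit. Under the equivalent measure with this density, the variables $\xi_k+\tilde u_k$, $k\ge1$, are independent standard normal.

As $T\to\infty$, the probability that $\tilde u=u$ tends to one. So the law of $(\xi_k+u_k)_{k\ge1}$ is absolutely continuous with respect to that of $(\xi_k)_{k\ge1}$. By Kolmogorov's zero–one law, the two laws agree on the tail $\sigma$-field.

A theorem of Goldstein (1979) states that two laws on $\mathbb R^{\mathbb N}$ which agree on the tail $\sigma$-field have a coupling whose coordinates almost surely coincide from some finite random index on (see also Thorisson, 2000, Chapter 4). This proves the lemma. ∎

### 4.4 Proof of Theorem 3.1

We average white noise over short cells on a small fraction of the time axis. This hardly moves the partial sums, but it removes the same fraction of the terms in (3.3), up to a constant factor.

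*Step 1: construction.* Choose increasing powers of two $n_j$, and let $\ell_j$ be the power of two with $4m_{n_j}\le\ell_j<8m_{n_j}$. By the assumptions on $m_n$, we can take $n_j$ so large that

$$\eta_{n_j}\le2^{-j-4},\qquad\frac{m_{n_j}}{n_j}+\frac{m_{n_j}^3}{n_j^2}\le8^{-j},\qquad2^{-j}n_j\ge e^{1/\gamma},\qquad\ell_j\log n_j\le(2^{-j}n_j)^{2\gamma}.$$

Independently of $\xi$, let $U_l$ be uniform modulo $2^l$, with $U_{l+1}\equiv U_l\pmod{2^l}$. Call the sets $U_l+2^lx+\{1,\dots,2^l\}$, $x\in\mathbb Z$, dyadic intervals. Any two are nested or disjoint, and the law of the family is shift invariant.

In each dyadic interval of length $n_j$, divide the first $2^{-j}n_j$ points into dyadic intervals of length $\ell_j$, which we call $j$-cells. A given integer lies in a $j$-cell with probability $2^{-j}$, so almost surely it lies in only finitely many cells. Let $I(i)$ be the largest cell containing $i$, or $\{i\}$ if there is none. These sets partition $\mathbb Z$.

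Define $\epsilon_i$ as the average of $\xi$ over $I(i)$. This process is stationary and centered, and

$$r(h)=\mathbb E\big[\mathbf 1\{h\in I(0)\}/|I(0)|\big]\ge0,\qquad\sum_hr(h)=1.$$

*Step 2: condition (A1).* Write $\xi_i=B(i)-B(i-1)$ for a two-sided Brownian motion $B$. Then $S_k=\bar B(k)-\bar B(0)$, where $\bar B$ interpolates $B$ linearly between the right endpoints of the partition. Moreover,

$$|\bar B(k)-B(k)|\le\sup_{|x|\le|I(k)|}|B(k+x)-B(k)|.$$

The probability that some $j$-cell meets $\{1,\dots,2^{-j}n_j\}$ is at most $2^{1-j}$. Almost surely, therefore, for all large $j$ every positive $k$ in a $j$-cell exceeds $2^{-j}n_j$. The function $x^{2\gamma}/\log x$ is increasing for $x\ge e^{1/\gamma}$. It follows that $|I(k)|\le k^{2\gamma}/\log k$ for all large $k$. Finally,

$$\mathbb P\Big(\sup_{|x|\le k^{2\gamma}/\log k}|B(k+x)-B(k)|>2k^\gamma\Big)\le4k^{-2},$$

and the Borel–Cantelli lemma gives (A1).

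*Step 3: proof of (a).* Let $n=n_j$ and condition on the partition. Then

$$(T_l-T_{l+1})/\sqrt{2m}=\langle\Pi\psi_l,\xi\rangle+d_l.$$

Here $\Pi$ is the orthogonal projection that averages over the partition, $\psi_l$ is a unit vector with sum zero supported on two adjacent blocks, and $|d_l|\le Lm^{3/2}/n$.

We have $|\Pi\psi_l|\le1$, and $\Pi\psi_l=0$ if the support of $\psi_l$ lies in a $j$-cell. At least $2^{-j}n/\ell_j-2$ of the $j$-cells lie in $\{1,\dots,n\}$, and each of them contains such a support. Hence the conditional mean of $\hat\sigma_n^2$ is at most

$$1-2^{-j-3}+2m/n+L^2m^3/n^2=1-2^{-j-3}+O(8^{-j}).$$

The Gram matrix of the $\psi_l$ has norm at most $2$, and so has that of the $\Pi\psi_l$. The conditional variance of $\hat\sigma_n^2$ is thus $O(m/n)=O(8^{-j})$. Chebyshev's inequality gives $\mathbb P(\hat\sigma_{n_j}^2>1-2^{-j-4})=O(2^{-j})$, which proves (a).

*Step 4: proof of (b).* Let $t_1=(1+t_0)/2$. Take $\mu=0$ on $[0,t_0]$, $\mu=\Delta$ on $[t_1,1]$, and $\mu$ linear in between. The set $(nt_1,n]$ contains $\nu_n\asymp n/c_n$ disjoint windows $I$ of length $c_n$.

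The maximum of $\nu_n$ independent standard normal variables is $\sqrt{2\log\nu_n}+o_{\mathbb P}(1)$. By (A1) and (3.2), for any process in $\mathcal E_p$ the maximum over these windows satisfies

$$\max_I\sqrt{c_n}\,(\bar X_I-\bar X_{I_0}-\Delta)=\sigma\Gamma_n(c_n)+o_{\mathbb P}(1). \tag{4.6}$$

Apply (a) with $\eta_n=\Gamma_n(c_n)^{-1/2}$. On the event $\hat\sigma_n^2\le1-\eta_n$, the right side of (3.1) for $|I|=c_n$ is at most

$$\Gamma_n(c_n)-\tfrac12\Gamma_n(c_n)^{1/2}+(q_n)_+.$$

Since $\sigma=1$ and $\Gamma_n(c_n)\to\infty$, the rejection probability tends to one along $(n_j)$. ∎

### 4.5 Proof of Theorem 3.2

**Level.** The average of $\mu(i/n)$ over $I_0$ is $\mu_0+O(1/n)$. Under $H_0$, condition (A1) therefore gives, uniformly in $I\in\mathcal I_n$,

$$\sqrt{|I|}\big(|\bar X_I-\bar X_{I_0}|-\Delta\big)\le\sigma\big(M_n+\Gamma_n(|I|)\big)+2Cn^\gamma/\sqrt{|I|}+o_{\mathbb P}(1).$$

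Here $M_n$ is the variable $M$ formed with the Brownian motion $n^{-1/2}B(n\,\cdot)$.

By (3.2), $2Cn^\gamma\le\sqrt{c_n}$ with probability tending to one. By Theorem 2.3(3), $|\tilde\sigma_n-\sigma|\,\Gamma_n(1)=o_{\mathbb P}(1)$. Outside an event of vanishing probability, rejection thus implies $M_n>q-o_{\mathbb P}(1)$. The asymptotic level is at most $\mathbb P(M\ge q)\le\alpha$.

**Power.** Let $\mu\in\mathcal M_L(\delta_n)$. For large $n$ there is a window $I$ of length $\lfloor n\delta_n/(4L)\rfloor$ on which $\mu-\mu_0$ has constant sign and modulus at least $\Delta+\delta_n/2$.

Since $\operatorname{Var}S_k\le k\sum_h|r(h)|$, the left side of (3.4) for this window is at least $\sqrt{|I|}\,\delta_n/2-O_{\mathbb P}(1)$. The right side is $O_{\mathbb P}(\sqrt{\log n})+\sqrt{c_n/|I|}$. Both bounds are uniform in $\mu$. Consistency follows if $n\delta_n^3\gg\log n$ and $n\delta_n^2\gg\sqrt{c_n}$.

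If the excess holds on a fixed interval, take $|I|\asymp n$. The right side is then $O_{\mathbb P}(1)$, and $\sqrt n\,\delta_n\to\infty$ suffices.

**Lower bound.** Increasing $\delta_n$ shrinks the alternative, so we may assume $\delta_n\ge n^{-1/2}$. Put $\ell=\lceil n\delta_n/L\rceil$. Let $g_n$ vanish outside $[0,4\ell]$ and interpolate linearly the values $0$, $L\ell/n$, $-L\ell/n$, $0$ at the points $0,\ell,3\ell,4\ell$.

The partial sums $G_n(k)=\sum_{i\le k}g_n(i)$ vanish outside $(0,4\ell)$ and lie in $[0,a]$, where $a=L\ell^2/n$. By assumption, $a\ll n^\gamma$ and $\ell\ll n$. We can therefore choose increasing $n_j$ such that, at $n=n_j$,

$$\frac{8j}{n}\big(\ell+a^2+(2^ja)^{1/\gamma}\big)\le2^{-j}. \tag{4.7}$$

Let $N_{j,x}$, $j\ge1$, $x\in\mathbb Z$, be independent Poisson variables with mean $j/n_j$, independent of $\xi$. Define

$$\epsilon_i=\xi_i+\sum_j\sum_xN_{j,x}\,g_{n_j}(i-x).$$

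The $j$th component is stationary and centered. Its covariances sum to zero, and their absolute values sum to at most $4ja^2/n_j\le2^{-j}$. Hence $\sum_h|r(h)|<\infty$ and $\sigma^2=1$.

To verify (A1), write

$$S_k-\sum_{i=1}^k\xi_i=\sum_j(F_k^j-F_0^j),\qquad F_k^j=\sum_xN_{j,x}G_{n_j}(k-x)\ge0.$$

For $4\ell b\le k<4\ell(b+1)$ we have $F_k^j\le a\nu_b$, where $\nu_b$ is Poisson with mean $\lambda=8j\ell/n_j\le1$. Using $\mathbb E\nu_0^{1/\gamma}\lesssim\lambda$ and (4.7), we obtain

$$\begin{aligned}\mathbb P\big(F_k^j>2^{-j}k^\gamma\text{ for some }k\ge0\big)&\le\sum_{b\ge0}\mathbb P\big(a\nu_0>2^{-j}(4\ell b)^\gamma\big)\\&\le\lambda+\frac{\mathbb E(2^ja\nu_0)^{1/\gamma}}{4\ell}\lesssim2^{-j}.\end{aligned}$$

Almost surely only finitely many $j$ are exceptional. For each fixed $j$, the sequence $F^j$ is stationary with moments of all orders, so $F_k^j=O(k^\gamma)$ almost surely. This proves (A1).

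Now let $n=n_j$, and let $\mathcal X$ be the set of integers in $[nt_0,n-4\ell]$. For $x\in\mathcal X$, the function $\mu_x(t)=\mu^\circ(t)+g_n(nt-x)$ belongs to $\mathcal M_L(\delta_n)$. Replacing $\mu^\circ$ by $\mu_x$ has the same effect on the data as increasing $N_{j,x}$ by one.

If $x$ is uniform on $\mathcal X$, the likelihood ratio of the modified counts to the original ones is

$$\frac{n_j}{j|\mathcal X|}\sum_{x\in\mathcal X}N_{j,x}.$$

It has mean one and variance $O(1/j)$. The average of the laws of the data under the $\mu_x$ is therefore within total variation distance $O(j^{-1/2})$ of the law under $\mu^\circ$. This proves (b). ∎
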